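\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}

\title{Growth from losing partnerships in damped tit-for-tat dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tit-for-tat in linear production markets, where each player rewards its neighbors according to their contribution to its output. When strategies are updated without damping, a player can grow only through a profitable self loop or a profitable partnership with one other player. We ask whether an economy in which every partnership loses can grow when the updates are damped.

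We show that it can, for every damping parameter $\epsilon\in(0,1)$ common to all the players. We construct a market without self loops, and a non-degenerate initial configuration, such that a round trip between any two players returns an arbitrarily small fraction of the goods, yet all fortunes grow exponentially at any prescribed rate. The growth is driven by a periodic fluctuation that the market sustains by itself. Moreover, any finitely many positive periodic sequences occur as the detrended fortunes of players in such a market. The markets and initial configurations are specially chosen, and we do not claim that the trajectories are stable.
\end{abstract}

\section{Introduction}

Tit-for-tat is a rule of direct reciprocity: a player helps those who helped it. In a production economy, however, the gains from cooperation may lie on long cycles. The first player's good may be valuable to the second, the second's to the third, and the third's to the first, while no two of them gain anything by trading with each other.

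Br\^anzei \cite{B} showed that tit-for-tat misses such gains. If player $i$ makes $v_{i,j}$ units of its good from one unit of good $j$, then its fortune grows at the rate $\max_j\sqrt{v_{i,j}v_{j,i}}$, whatever the longer cycles offer. The same paper introduced a damped rule, in which a player moves only part of the way towards the tit-for-tat response, and conjectured that damping leaves these rates unchanged. It also asked whether some other learning rule could use long cycles without money.

In this paper we ask: \emph{can damped tit-for-tat make a whole economy grow when every one of its partnerships loses?} Such an economy has no successful pair that could support the other players. Constant strategies do not help either, as Proposition~\ref{prop:vol} shows. The market would have to generate its own volatility, forever.

We find that this is possible with any amount of damping, even when all the players use the same rule and the partnerships lose almost everything. Thus the best partnership, which determines the growth of the undamped economy, places no upper bound at all on the growth of the damped one. This is an existence result: we design both the market, which is large, and its initial configuration.

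\paragraph{Roadmap to the paper.} The model and results are in Section~\ref{sec:model}, and related work is in Section~\ref{sec:related}. Section~\ref{sec:circuits} assembles the market from two components, a pump and an amplifier. Section~\ref{sec:pump} constructs the pump. Section~\ref{sec:discussion} lists open questions, and the appendix supplies the remaining proofs.

\section{Model and Results}\label{sec:model}

A market consists of players $[n]=\{1,\dots,n\}$ and a non-negative matrix $(v_{i,j})$. At time $t$, player $i$ holds $x_i(t)$ units of good $i$, its \emph{fortune}, and sends a fraction $y_{i,j}(t)$ of it to player $j$, where $\sum_jy_{i,j}(t)=1$. Throughout, $\epsilon\in(0,1)$ is fixed and $\delta=1-\epsilon$.

\begin{definition}[Damped tit-for-tat \cite{B}]\label{def:tft}
Each round consists of two steps.
\begin{itemize}
\item \textbf{Exchange and production:} $\;x_i(t+1)=\sum_jv_{i,j}\,y_{j,i}(t)\,x_j(t)$.
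\item \textbf{Strategy update:} $\;y_{i,j}(t+1)=\delta\,y_{i,j}(t)+\epsilon\,v_{i,j}\,y_{j,i}(t)\,x_j(t)/x_i(t+1)$.
\end{itemize}
\end{definition}

The undamped dynamic is the case $\epsilon=1$. The model of \cite{B} allows a different parameter for each player, but we will not need this freedom.

\paragraph{Initial conditions.} As in \cite{B}, a configuration is \emph{non-degenerate} if all $x_i(0)$ are positive, $y_{i,j}(0)>0$ exactly when $v_{i,j}>0$, and each $i$ has some $j$ with $v_{i,j}v_{j,i}>0$.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$, $\eta>0$ and $\lambda>0$, and let $f_1,\dots,f_{n_0}$ be positive periodic sequences. There exist a market with $n\ge n_0$ players and a non-degenerate initial configuration such that:
\begin{itemize}
\item $v_{i,i}=0$ and $v_{i,j}v_{j,i}<\eta$ for all $i,j\in[n]$;
\item the sequences $x_i(t)/\lambda^t$ and $y_{i,j}(t)$ are periodic, so $x_i(t)\in\Theta(\lambda^t)$ for every player $i$;
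\item $x_i(t)=\lambda^tf_i(t)$ for all $i\le n_0$ and $t\ge0$.
\end{itemize}
\end{theorem}

For example, take $\epsilon=0.999$, $\eta=0.01$ and $\lambda=2$. Every fortune then doubles per round on average. In the same market with $\epsilon=1$, every fortune is $O(10^{-t})$ by \cite[Theorem 1]{B}. In particular, Conjecture~1 of \cite{B} fails even for total output, and no function of $\epsilon$ and $\max_{i,j}v_{i,j}v_{j,i}$ bounds the growth rate.

The next observation shows that such growth needs sharp changes of strategy.

\begin{proposition}\label{prop:vol}
Let $0\le\nu<\epsilon$. If $y_{j,i}(t+1)\ge(1-\nu)y_{j,i}(t)$ for all $j$, then
\[
x_i(t+2)\le\frac{\epsilon(1-\nu)}{\epsilon-\nu}\,\Bigl(\max_jv_{i,j}v_{j,i}\Bigr)\,x_i(t).
\]
\end{proposition}
\begin{proof}
By the update rule and the hypothesis,
\[
\epsilon\,v_{j,i}y_{i,j}(t)x_i(t)=\bigl(y_{j,i}(t+1)-\delta y_{j,i}(t)\bigr)x_j(t+1)\ge\frac{\epsilon-\nu}{1-\nu}\,y_{j,i}(t+1)x_j(t+1).
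\]
Multiply by $v_{i,j}$ and sum over $j$.
\end{proof}

So when $\eta/\lambda^2$ is small, each player in Theorem~\ref{thm:main} periodically has a neighbor cut its fraction almost as fast as the rule permits.

\section{Related Work}\label{sec:related}

The closest work is \cite{B}, which solves the undamped dynamic and proves that $x_i(t)+x_i(t+1)\in\Omega\bigl(\max_j(v_{i,j}v_{j,i})^{t/2}\bigr)$ under damping. The rule comes from Wu and Zhang \cite{WZ}, who proved convergence in exchange markets where each good has a common value. Br\^anzei, Devanur and Rabani \cite{BDR} gave an exchange market in which it cycles with period two. When the players have money, proportional response does exploit long production cycles, as shown by Br\^anzei, Mehta and Nisan \cite{BMN}. Their result applies to general markets, whereas ours uses no money and applies to constructed ones.

Growth from fluctuations is familiar in ecology, where populations that would each die out in isolation can grow when coupled by migration \cite{JY,K,BLSS}, and in finance \cite{DES}. In those models the fluctuations are supplied by the environment. Here the technology is constant and the fluctuations must be produced by the players. Endogenous oscillations in firm networks with prices are studied in \cite{DMBB}.

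The last item of Theorem~\ref{thm:main} is in the spirit of the universality theorems of Smale \cite{S} for competing species and of Boldrin and Montrucchio \cite{BM} for optimal growth. Those theorems choose nonlinear functions to fit the desired dynamics, while we can choose only a matrix and a starting point. The outside results used in our proof are the theorems of Perron and Brouwer.

\section{Periodic Trajectories}\label{sec:circuits}

Multiplying all $v_{i,j}$ by $\lambda$ multiplies $x_i(t)$ by $\lambda^t$ and leaves the fractions unchanged. Since $\eta$ is arbitrary, it suffices to prove Theorem~\ref{thm:main} for $\lambda=1$.

Let $T$ be a large even period and $K=\delta^{-T}$. A \emph{profile} is a positive function on $\Z/T\Z$, and its \emph{shifts} are the profiles $X(\cdot-d)$. A profile $S$ is an \emph{$H$-spike at $t_0$} if $S(t)\le S(t_0)/H$ for all $t\ne t_0$. Let $D$ be the profile equal to $2$ at even times and $1$ at odd times.

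Each partnership will consist of a customer with fortune $X(t)$ and a supplier whose fortune one round earlier is $S(t)$. Their strategy updates take the following form.

\begin{definition}
A \emph{link} for the profiles $(X,S)$ consists of profiles $y,u$ and a number $p>0$ with
\begin{equation}\label{eq:link}
y(t)=\delta y(t-1)+\epsilon\,\frac{u(t)S(t)}{X(t)},\qquad
u(t)=\delta u(t-1)+\epsilon p\,\frac{y(t-2)X(t-2)}{S(t)}.
\end{equation}
We call $uS$ the \emph{delivery} of the link and $p$ its \emph{product}.
\end{definition}

The product will become $v_{i,j}v_{j,i}$.

\begin{lemma}\label{lem:link}
Every pair $(X,S)$ has a link. It is unique up to a common scaling of $y$ and $u$, and is continuous in $(X,S)$ once one value of $u$ is fixed. It is also a link for $(D^iX,D^iS)$ for all $i \in \Z$. Any two values of $u$, or of $y$, are within a factor $K$, and $y\le\max(uS/X)$. For all $t,t'$,
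\begin{equation}\label{eq:p}
p\le\frac{K^2}{\epsilon^2}\cdot\frac{S(t)\,X(t')}{S(t')\,X(t-2)}.
\end{equation}
\end{lemma}
\begin{proof}
The only periodic solution of $z(t)=\delta z(t-1)+\epsilon f(t)$ is $z(t)=\epsilon\sum_{k\ge0}\delta^kf(t-k)$. Eliminating $y$ therefore shows that $u$ is a positive eigenvector, with eigenvalue $1/p$, of a positive matrix that is continuous in $(X,S)$. Perron's theorem gives existence, uniqueness and continuity. The same formula gives $y\le\max(uS/X)$. Equations \eqref{eq:link} are unchanged when $X$ and $S$ are multiplied by $D^i$, and they imply $u(t)\ge\delta u(t-1)$ and $y(t)\ge\delta y(t-1)$. Finally,
\[
u(t)\ge\epsilon p\,\frac{y(t-2)X(t-2)}{S(t)}
\quad\text{and}\quad
y(t-2)\ge\frac{y(t')}{K}\ge\frac{\epsilon\,u(t)S(t')}{K^2X(t')},
\]
which give \eqref{eq:p}.
\end{proof}

\begin{definition}
A \emph{gate} has input profiles $S_j$, each with a prescribed normalization $u_j(t_j)=a_j>0$. An \emph{output} is a profile $X$ such that $X=\sum_ju_jS_j$, where $u_j$ comes from the normalized link for $(X,S_j)$. A \emph{circuit} is a finite list of gates in which the inputs of each gate are distinct shifts of given \emph{source} profiles or of outputs of earlier gates. A \emph{solution} assigns an output to every gate.
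\end{definition}

Here shifts are counted as distinct if they differ in the amount $d \bmod T$ or in the source or gate being shifted. A circuit ignores what customers send back to their suppliers. We will make these return flows small and restore them at the end. We do not need solutions to be unique.

The difficulty is that a closed market has to produce its own sources. We use one circuit to turn a spike into a period-two oscillation of any size, and another to turn a large enough oscillation into a much higher spike. Define the \emph{bias} of a profile $S$ as
\[
\sum_{t\text{ even}}u(t)S(t)\Big/\sum_{t\text{ odd}}u(t)S(t),
\]
where $u$ comes from the link for $(D,S)$ and the sums run over one period.

\begin{proposition}[Pump]\label{prop:pump}
For every large even $T$ there is a circuit with sources $\mathbf 1$ and $P$, using only even shifts, with the following property. Let $P$ be any $e^{T^2}$-spike at $-1$ with $P(-1)=1$. Then in every solution the last output $S$ has bias greater than $2$, and all the links, including the link for $(D,S)$, have product less than $\eta$.
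\end{proposition}

We prove this in Section~\ref{sec:pump}. Let $P_0$ be the profile equal to $1$ at $t=-1$ and to $e^{-T^2}$ elsewhere.

\begin{proposition}[Amplifier]\label{prop:amp}
For every large even $T$ and every $H$, there are $k\ge1$ and a circuit with sources $D^k$ and $P_0$ such that, in every solution, all products are less than $\eta$ and the last output is an $H$-spike. No source is an input of the last gate.
\end{proposition}
\begin{proof}
Fix $N$, and let $X_0=D^k$ and $A=2^{k/(N+1)}$. For $1\le i\le N$ use the gate
\[
X_i=u_iX_{i-1}+u_i'P_0,\qquad u_i(1)=1,\quad u_i'(1)=A^i.
\]
Let $k\to\infty$ with $T$ and $N$ fixed. By induction, uniformly over solutions,
\[
X_i\sim u_iX_{i-1}=\Theta(A^{N+1})\ \text{ at even times},\qquad
X_i\sim u_i'P_0=\Theta(A^i)\ \text{ at odd times}.
\]
Both products are $O(1/A)$ by \eqref{eq:p}: take $t$ odd and $t'$ even for the input $X_{i-1}$, and the reverse for $P_0$.

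Let $i\ge2$. The quotient $X_i(t-2)/X_{i-1}(t)$ is at least $(1-o(1))AK^{-2}e^{T^2}$ at $t=1$, and at most $(1+o(1))AK^2$ at all other times. The increment $u_i(t)-\delta u_i(t-1)$ is at most $1$ at $t=1$, so by \eqref{eq:link} it is at most $2K^5e^{-T^2}$ at all other times. If $T$ is large, then
\[
u_i(t)\le\delta^{t-1}+2TK^5e^{-T^2}\le\delta^2\le\delta\,u_i(2)\qquad(4\le t\le T).
\]
Hence for large $k$ the profile $X_N$ is an $H'$-spike at $2$, where $H'=\delta^{1-N}/(2K)$.

Add a last gate with the single input $X_N$. Its output is an $(H'/K)$-spike, and its product is at most $K^2/(\epsilon^2H')$ by \eqref{eq:p} with $t=4$ and $t'=2$. It remains to take $N$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a large even $T$ divisible by the periods of all the $f_i$.

\medskip\noindent\textbf{Step 1: closing the loop.}
Call $\mathbf 1,P_0,f_1,\dots,f_{n_0}$ the \emph{main anchors}. Let $X$ be one of them and let $Q$ be an $H$-spike. Consider the $T$ links between $X$ and the shifts of $Q$. After scaling, their deliveries are within $K/H$ of the unit vectors of $\R^T$ in each coordinate, and their products are $O(1/H)$ by \eqref{eq:p}. Fix $H$ so large that, for all such $X$ and $Q$, these products are less than $\eta$ and these deliveries form a basis in which $X$ has positive coordinates.

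Take the amplifier for this $H$, with sources $D^k$ and $P_0$. Let $Q$ be its last output, and give each main anchor all the shifts of $Q$ as inputs.

We also call $D,D^2,\dots,D^k$ anchors. For $0\le i<k$, take a copy of the pump with sources $D^i$ and $P_0$, and let $S_i$ be its last output. Give $D^{i+1}$ all the even shifts of $S_i$ and of $P_0$ as inputs. Dividing every profile in this copy by $D^i$ gives a solution with sources $\mathbf 1$ and $P_0/D^i$, to which Proposition~\ref{prop:pump} applies. So $S_i/D^i$ has bias greater than $2$. The profile $P_0/D^i$ has bias at most $TKe^{-T^2}<2$, and its link with $D$ has product at most $2\epsilon^{-2}K^2e^{-T^2}<\eta$.

Sum the even shifts of the delivery from $S_i$ to $D^{i+1}$, and do the same for $P_0$. We get two profiles of period two. The ratio of the even value to the odd value is above $2^{i+1}$ for the first and below $2^{i+1}$ for the second. So they form a basis of the period-two functions in which $D^{i+1}$ has positive coordinates.

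Finally, whenever a gate has an input $D^i$, replace it by its $T/2$ identical even shifts and divide the normalization by $T/2$. This does not change the equation of the gate.

Call the gates and anchors \emph{nodes}, and write $X_a$ for the profile of node $a$. No node is its own input, and no two nodes are inputs of each other.

\medskip\noindent\textbf{Step 2: return flows.}
Fix normalizations for the input links of the anchors, compatible with even shifts in the case of $D,\dots,D^k$. For a node $b$ define
\[
E_b(t)=\sum p\,y(t+d-2)\,X_a(t+d-2),
\]
where the sum is over all links in which a shift $X_b(\cdot-d)$ is an input of a node $a$. This is a continuous function of the profiles. For $b\in\{D,\dots,D^k\}$ it has period two, by the last modification in Step~1.

Keep the anchors fixed. For small $\kappa>0$ we solve the equations
\[
X_a=\sum_ju_jS_j+\kappa E_a\qquad\text{for all gates }a.
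\]
Each $u_j$ is within a factor $K$ of its normalization. Going through the gates in order, we can thus choose intervals $[l_a,L_a]\subset(0,\infty)$ such that $\sum_ju_jS_j$ has values in $[l_a,L_a-1]$ whenever the earlier gates have values in their intervals. For small $\kappa$, the right-hand sides map the resulting box continuously into itself, so Brouwer's theorem gives a solution.

Along a sequence $\kappa\to0$, these solutions converge to a solution of the circuits in Step~1. The bounds on the products and the statements about bases in Step~1 are open conditions. So for some $\kappa>0$ all products are less than $\eta$, and for each anchor $a$ the function $X_a-\kappa E_a$ is a positive combination of its deliveries. Every link therefore has a weight $\alpha>0$, equal to $1$ for the inputs of gates, such that
\begin{equation}\label{eq:balance}
X_a=\sum_j\alpha_ju_jS_j+\kappa E_a\qquad\text{for all nodes }a.
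\end{equation}

\noindent\textbf{Step 3: the market.}
The players are the pairs $(a,l)$, where $a$ is a node and $l\in\Z/T\Z$. Set $x_{(a,l)}(t)=X_a(t-l)$. For each link in which $S=X_b(\cdot-d)$ is an input of $a$, and each $l$, join $i=(a,l)$ to $j=(b,l+d-1)$ by setting
\[
v_{i,j}=\frac{\alpha}{\kappa},\qquad v_{j,i}=\frac{\kappa p}{\alpha},\qquad
y_{i,j}(t)=\alpha\,y(t-l),\qquad y_{j,i}(t)=\kappa\,u(t+1-l).
\]
All other entries are zero. No pair is joined twice, no player is joined to itself, and $v_{i,j}v_{j,i}=p<\eta$.

We have $x_j(t-1)=S(t-l)$. So this pair contributes $\alpha u(t-l)S(t-l)$ to the production of $i$ at time $t$, and $\kappa p\,y(t-1-l)X_a(t-1-l)$ to that of $j$. Thus \eqref{eq:balance} is the production rule of Definition~\ref{def:tft}, and \eqref{eq:link} gives the two strategy updates.

The sum $Y(t)=\sum_jy_{i,j}(t)$ is periodic and satisfies $Y(t)=\delta Y(t-1)+\epsilon$, so it equals $1$. The configuration is non-degenerate, and the player $(f_i,0)$ has fortune $f_i$.
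\end{proof}

\section{Constructing the Pump}\label{sec:pump}

The pump can use its spike to add goods at odd times, but it must produce a profile that is concentrated at even times. We let $T\to\infty$, so that gates become operations on infinite sequences. For a sequence or profile $x$, write $g_x(t)=x(t)/x(t-1)$ for its \emph{ratios}, and let $\sigma(x)=\lim_{t\to\infty}g_x(t)$ when the limit exists.

\begin{lemma}\label{lem:forget}
Let $a(t)\in[1/B,B]$ and $\beta\in[0,B]$. Suppose $g(t_0)\in(0,\infty]$ and $g(t)=a(t)+\beta/g(t-1)$ for $t>t_0$. Let $(a',\beta',g')$ be another such triple. Then for $t\ge t_0+2$ we have $1/B\le g(t)\le B+B^2$ and
\[
\Bigl|\log\frac{g(t)}{g'(t)}\Bigr|\le C\Bigl(\theta^{t-t_0}+|\beta-\beta'|+\sum_{t_0<k\le t}\theta^{t-k}|a(k)-a'(k)|\Bigr),
\]
where $C$ and $\theta<1$ depend only on $B$. If $a$ is defined on $\Z$, the recurrence has a unique positive solution on $\Z$.
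\end{lemma}
\begin{proof}
The bounds on $g$ are immediate. In this range the map $(\log g,a,\beta)\mapsto\log(a+\beta/g)$ is Lipschitz, and its derivative in the first variable has absolute value $\beta/(ag+\beta)\le B^3/(1+B^3)$. Iterating gives the estimate. For the last claim let $t_0\to-\infty$.
\end{proof}

\begin{definition}
A \emph{mixture} of sequences $s_j$ is a finite sum $s=\sum_ja_js_j+b$, where $a_j>0$ and the sequence $b\ge0$ is supported on finitely many odd times. Let $\cH$ be the smallest class of positive sequences $(x(t))_{t\ge1}$ that contains the constant $1$ and, for every mixture $s$ of its members, contains:
\begin{itemize}
\item[\textup{(M)}] the sequence $\delta^ts(t)$;
\item[\textup{(F$_p$)}] for $0<p<\min\{\eta,\delta^4\sigma(s)^2\}$, every sequence with $x(1)>0$ and
\[
x(t)=\delta^3g_s(t)\,x(t-1)+\epsilon p\,x(t-2)\quad(t\ge2),\qquad\text{where }x(0)=0.
\]
\end{itemize}
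\end{definition}

A mixture has $\sigma(s)=\max_j\sigma(s_j)$. By Lemma~\ref{lem:forget}, an output of (F$_p$) has $\sigma(x)=\delta^3\sigma(s)+\epsilon p/\sigma(x)$, and so $\delta^3\sigma(s)<\sigma(x)<\delta^2\sigma(s)$. Thus $\sigma$ exists and lies in $(0,1]$ throughout $\cH$.

\begin{lemma}\label{lem:realize}
Proposition~\ref{prop:pump} holds if some $x\in\cH$ is an output of \textup{(F$_p$)} and satisfies
\begin{equation}\label{eq:goal}
\sum_{t\text{ even}}\delta^tx(t)>2\sum_{t\text{ odd}}\delta^tx(t)+\frac{2x(1)}{\delta\epsilon p}.
\end{equation}
\end{lemma}

The proofs omitted from this section are in the appendix. To find such an $x$, we look at members of $\cH$ far from their starting time.

\begin{definition}\label{def:W}
Let $\cW$ be the class of sequences $x:\Z\to[0,\infty)$, positive for large $t$, for which there are an integer $k$, constants $B,t_0$, and \emph{approximants} $x_\ell\in\cH$ such that:
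\begin{itemize}
\item $x_\ell(2\ell+t)\to\delta^{kt}x(t)$ as $\ell\to\infty$, for every $t\in\Z$;
\item $1/B\le g_{x_\ell}(2\ell+t)\le B$ for all large $\ell$ and all $t\ge t_0$.
\end{itemize}
\end{definition}

Applying (M) to suitable multiples of the approximants increases $k$ by one and multiplies their ratios by $\delta$. So $k$ can be taken as large as we like.

\begin{lemma}\label{lem:W}
The class $\cW$ contains the constant $1$ and has the following properties.
\begin{itemize}
\item[\textup{(W1)}] It is closed under positive linear combinations and under multiplication by $\delta^{t}$ or $\delta^{-t}$.
\item[\textup{(W2)}] Let $s\in\cW$ be positive with $\log g_s$ bounded, let $c$ be an integer power of $\delta$, and let $\beta>0$. Then $\cW$ contains the positive solutions on $\Z$ of
\[
x(t)=c\,g_s(t)\,x(t-1)+\beta\,x(t-2).
\]
It also contains the \emph{truncated solution}, which has $x(-1)=1$, vanishes at all other $t\le0$, and satisfies this recurrence for $t\ge1$.
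\item[\textup{(W3)}] If $x\in\cW$ vanishes for $t\le-2$, $\mu>0$, and $\sum_t\mu^{-t}x(t)<\infty$, then $\cW$ contains $\sum_{j\in\Z}\mu^{2j}x(t-2j)$.
\end{itemize}
\end{lemma}

A \emph{seesaw of height $R$} is a sequence equal to $R\mu^t$ at even times and $\mu^t$ at odd times, for some $\mu>0$. The next lemma is the central step.

\begin{lemma}\label{lem:seesaw}
The class $\cW$ contains seesaws of arbitrarily large height.
\end{lemma}

The idea is that a customer overshoots when the growth rate of its supplier jumps. The overshoot leaves a period-two echo, whose sign is set by the time of the jump. Further customers remove the change in growth rate but preserve the echo. We collect $N$ echoes favoring even times, and then cut off the past at a cost that does not depend on $N$.

\begin{proof}
We show that every class containing $1$ and satisfying (W1)--(W3) contains a seesaw of height $R_0$, where $R_0>1$ depends only on $\epsilon$. This suffices. Indeed, if $d\in\cW$ is a seesaw with parameter $\mu$, then $\{x:dx\in\cW\}$ is again such a class; in (W2) one replaces $\beta$ by $\beta\mu^2$. Hence $\cW$ contains seesaws of heights $R_0,R_0^2,\dots$

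Fix a power $\Lambda\ge16$ of $1/\delta$ and an integer $N$, and let $h\to0$ through powers of $\delta$. Implied constants may depend on $\epsilon$ and $N$. Say that a positive sequence $x$, depending on $h$, has \emph{drift} $\phi$ and \emph{swing} $r$ if $\log g_x(t)=O(h)$ uniformly on $\Z$ and
\[
\log g_x(t)=h\bigl(\phi(ht)+(-1)^tr(ht)+o(1)\bigr)
\]
uniformly for $ht$ outside any fixed neighborhood of $\{0,\dots,N-1\}$.

\medskip\noindent\textbf{Step 1: jumps in the growth rate.}
For $0\le j<N$ let $t_j=2\lfloor j/(2h)\rfloor$. By (W1), the class contains
\[
s(t)=\sum_{j=0}^Na_j\Lambda^{jt},\qquad a_0=1,\quad a_{j+1}=a_j\Lambda^{3/2-t_j}.
\]
Its ratio $G=g_s$ increases from $1$ to $\Lambda^N$. For fixed $k$,
\[
G(t_j+k)\to\Lambda^j+(\Lambda^{j+1}-\Lambda^j)\psi(k),\qquad\psi(k)=\frac1{1+\Lambda^{-k-1/2}}.
\]
These limits account for the entire increase of $G$. So $G(\lfloor\tau/h\rfloor)\to\Gamma(\tau)$ for non-integer $\tau$, where $\Gamma$ equals $1$ for $\tau<0$ and is multiplied by $\Lambda$ at each of $0,\dots,N-1$. The signed increments $(-1)^t(G(t)-G(t-1))$ concentrate near the times $t_j$, and their total near $t_j$ tends to $J\Lambda^{j+1}$, where
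\[
J=\Bigl(1-\frac1\Lambda\Bigr)\sum_k(-1)^k\bigl(\psi(k)-\psi(k-1)\bigr)\ge\frac{15}{16}\Bigl(\frac35-\frac25\Bigr)=\frac3{16}.
\]
Here we used that the increments of $\psi$ are positive with sum $1$, and that $\psi(0)-\psi(-1)\ge3/5$.

\medskip\noindent\textbf{Step 2: echoes.}
Apply (W2) with $c=h$ and $\beta=1$. The ratios of the positive solution satisfy $g(t)=hG(t)+1/g(t-1)$. Let $\omega(t)>1$ solve $\omega=hG(t)+1/\omega$. Then
\[
\omega(t)=1+\tfrac h2G(t)+O(h^2),\qquad
\omega(t)-\omega(t-1)=\tfrac h2(1+O(h))\bigl(G(t)-G(t-1)\bigr).
\]
The recurrence is non-expanding in $\log g$, and $g(t)/\omega(t)\to1$ as $t\to-\infty$ by Lemma~\ref{lem:forget}. So $|\log(g/\omega)|$ is at most the total increase of $\log\omega$. In particular $g=1+O(h)$.

Put $\rho(t)=(-1)^t(g(t)-\omega(t))/h$. Subtracting the equations for $g$ and $\omega$ gives
\[
\rho(t)=\frac{\rho(t-1)+(-1)^t\bigl(\omega(t)-\omega(t-1)\bigr)/h}{g(t-1)\,\omega(t)}.
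\]
Since $g(i)g(i-1)=1+hG(i)+O(h^2)$, we have
\[
\log\prod_{i=k}^tg(i-1)\omega(i)=(1+O(h))\,h\sum_{i=k}^tG(i)+O(h).
\]
Unrolling the recurrence for $\rho$ and using Step~1, we find that the solution has drift $\Gamma/2$ and swing
\[
r(\tau)=\frac J2\sum_{0\le j<\min\{\tau,N\}}\Lambda^{j+1}\exp\Bigl(-\int_j^\tau\Gamma\Bigr)\ge0.
\]
The convergence is uniform for large $\tau$ because $G\ge1$, so that $\rho$ and $r$ both decay exponentially in $\tau$. Since $\Gamma=\Lambda^{j+1}$ on $(j,j+1)$ for $0\le j<N$,
\begin{equation}\label{eq:swing}
\int_0^Nr\ge N\cdot\frac J2\bigl(1-e^{-16}\bigr)\ge\frac N{12}.
\end{equation}

\noindent\textbf{Step 3: removing the drift.}
Apply (W2) with $c=\delta$ and $\beta=\epsilon$. Let $\gamma$ and $\gamma'$ be the logarithms of the ratios of the input and of the positive solution. Comparison with the constant solution in Lemma~\ref{lem:forget} gives $\gamma'=O(h)$. Hence $\gamma'(t)=\delta\gamma(t)-\epsilon\gamma'(t-1)+O(h^2)$, and
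\[
\gamma'(t)=\delta\sum_{k\ge0}(-\epsilon)^k\gamma(t-k)+O(h^2).
\]
So the drift is multiplied by $\delta/(1+\epsilon)<1$, while the swing is multiplied by $\delta/(1-\epsilon)=1$. After repeating this a number of times independent of $h$, we obtain a sequence $\bar x$ with $\bar x(0)=1$, swing $r$, and drift $0\le\phi\le1/N$.

Let $\mu=e^{2h/N}$, $w(t)=\mu^{-t}\bar x(t)$, and $F(\tau)=\int_0^\tau(\phi-2/N)$. Then $w(\lfloor\tau/h\rfloor)\to e^{F(\tau)}$, and $w(t)=O(e^{-ht/(2N)})$ for $t\ge0$. Also $F\ge-2$ on $[0,N]$. By dominated convergence and \eqref{eq:swing},
\begin{equation}\label{eq:gain}
\sum_{t\ge1}(-1)^tw(t)=\sum_{k\ge1}\bigl(w(2k)-w(2k-1)\bigr)\longrightarrow\frac12\int_0^\infty e^F(F'+r)\ge-\frac12+\frac N{24e^2}.
\end{equation}

\noindent\textbf{Step 4: cutting off the past.}
Let $x$ be the truncated solution of the recurrence that produced $\bar x$. For small $h$, the first coefficient of this recurrence lies in $[\delta/2,2]$. So Lemma~\ref{lem:forget} gives $|\log(g_x(t)/g_{\bar x}(t))|\le C\theta^t$ for $t\ge2$, where $C$ and $\theta<1$ depend \emph{only on $\epsilon$}. We also have $x(0)=0$ and $x(1)=\epsilon x(-1)$. Rescale $x$ so that $x/\bar x\to1$ as $t\to\infty$. Then
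\[
|x(t)-\bar x(t)|\le C'\theta^t\bar x(t)\qquad(t\ge-1),
\]
with $C'$ depending only on $\epsilon$. Since $w(t)=e^{O(h|t|)}$, it follows from \eqref{eq:gain} that
\[
\liminf_{h\to0}\sum_t(-1)^t\mu^{-t}x(t)\ge\frac N{24e^2}-C'',
\]
where $C''$ does not depend on $N$. Choose $N$, and then $h$, so that the sum is positive. By (W3), the class contains
\[
\sum_{j\in\Z}\mu^{2j}x(t-2j)=\mu^t\sum_{k\equiv t\ (\mathrm{mod}\ 2)}\mu^{-k}x(k),
\]
which is a multiple of a seesaw of height $R_0>1$.
\end{proof}

Two more applications of (F$_p$) convert a seesaw into the sequence we need. They lose only a factor that is independent of its height.

\begin{lemma}\label{lem:peak}
For $p=\frac12\min\{\eta,\delta^{10}\}$, some output $x\in\cH$ of \textup{(F$_p$)} satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:pump}]
Apply Lemma~\ref{lem:realize} to the sequence given by Lemma~\ref{lem:peak}.
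\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Memory and indirect reciprocity.} Without damping, whatever player $i$ makes from good $j$ goes straight back to $j$, so the economy splits into independent pairs. With damping, part of a windfall from one partner is passed on to the others. Theorem~\ref{thm:main} shows that this transfer can keep goods moving along long cycles, and can also recreate the windfalls on which it depends.

\paragraph{Open questions.} Our proof gives an exact trajectory and says nothing about its stability. Can an economy of losing partnerships with a common $\epsilon$ grow from an open set of initial configurations?

The construction also uses many players and very asymmetric weights. What is the smallest market in which total output outgrows the best partnership? For fixed $n$ and $\epsilon$, is the growth rate at most a constant times $\max_{i,j}\sqrt{v_{i,j}v_{j,i}}$?

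\appendix
\section{Remaining Proofs for the Pump}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
We describe a circuit whose normalizations depend on $T$ but not on $P$. For each even $T$, choose an arbitrary admissible spike $P$ and an arbitrary solution, and let $T\to\infty$. It suffices to prove the conclusion for large $T$ along every such sequence of choices, or subsequence. Otherwise we could choose a counterexample for infinitely many $T$.

Let $I=\{1,\dots,T\}\setminus\{T-1\}$. Unrolling \eqref{eq:link} gives, for any link and $1\le t\le T$,
\begin{equation}\label{eq:unroll}
u(t)S(t)=\delta^{t-1}u(1)S(t)+\epsilon p\sum_{k=2}^t\delta^{t-k}\,y(k-2)X(k-2)\,\frac{S(t)}{S(k)}.
\end{equation}
Say that a profile $X$, depending on $T$, \emph{represents} a sequence $x$ with \emph{marker} $m\ge1$ if:
\begin{itemize}
\item[(R1)] $X(1)\to x(1)$ and $\max_{2\le t\le T-2}|g_X(t)-g_x(t)|\to0$;
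\item[(R2)] $X(T)/X(T-2)$ is bounded away from $0$ and $\infty$;
\item[(R3)] $X(T-1)^{1/T}\to m$.
\end{itemize}
When $\sigma(x)\le1$, this implies, uniformly for $t\in I$ and $1\le k\le t$, that
\begin{equation}\label{eq:size}
X(t)=\sigma(x)^te^{o(T)}\qquad\text{and}\qquad X(t)/X(k)\le\sigma(x)^{t-k}e^{o(T)}.
\end{equation}

We show by induction that for every $x\in\cH$ and every $\bar m>1/\delta$, some circuit represents $x$ with a marker below $\bar m$ and has all products below $\eta$ for large $T$. The source $\mathbf 1$ represents the constant with marker $1$.

\medskip\noindent\textbf{Step 1: operation (M).}
Let $s=\sum_ja_js_j+b$, with the $s_j$ distinct, and let $m>1/\delta$. Use separate circuits to represent each $s_j$ by a profile $S_j$ with marker below $m$. Form a gate with the following inputs:
\begin{itemize}
\item each $S_j$, normalized by $u_j(1)=\delta a_j$;
\item for each $t$ with $b(t)>0$, the even shift of $P$ that peaks at $t$, normalized by $u(t)=b(t)$;
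\item $P$ itself, normalized by $u(-1)=m^T$.
\end{itemize}
We claim that the output $X$ represents $\delta^ts(t)$ with marker $m$, and that all the products tend to zero.

The values of $X$ lie between $e^{-O(T)}$ and $e^{O(T)}$. So the links with spikes have products at most $e^{-T^2+O(T)}$ by \eqref{eq:p}. Their deliveries away from their peaks obey the same bound. In particular $X(1)$ is bounded. From
\[
u_j(1)\ge\epsilon p_j\,\frac{y_j(-1)X(-1)}{S_j(1)},\qquad
y_j(-1)\ge\frac{\epsilon\,u_j(1)S_j(1)}{K\,X(1)},\qquad X(-1)\ge m^T,
\]
we get $p_j=O((\delta m)^{-T})$.

Let $\sigma=\sigma(s)$ and $Z(t)=\delta^t\bigl(\sum_ja_jS_j(t)+b(t)\bigr)$. To match the factor $\delta^t$ here, we multiply the normalization of the spike at each $t$ in the support of $b$ by $\delta^t$, so that it is $u(t)=\delta^tb(t)$; the bounds above are unaffected. Then $X\ge Z$, and $Z(t)=(\delta\sigma)^te^{o(T)}$ on $I$. Put $M=\max_IX/Z$. We have $y_j\le1$ and $X(k-2)\le M(\delta\sigma)^ke^{o(T)}$ for $2\le k\le T$. By \eqref{eq:unroll} and \eqref{eq:size},
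\[
0\le\frac{X(t)}{Z(t)}-1\le M(\delta m)^{-T}e^{o(T)}+e^{-T^2+O(T)}\qquad(t\in I).
\]
So $M\to1$.

Beyond the support of $b$, the ratio $g_Z(t)$ is a weighted mean of the numbers $\delta g_{S_j}(t)$. For large $T$, the indices with $\sigma(s_j)<\sigma$ have weights that are exponentially small in $t$. This gives (R1). Similarly, $Z(T)/Z(T-2)$ is a weighted mean of the numbers $\delta^2S_j(T)/S_j(T-2)$, which gives (R2). Property (R3) holds because $u_j(-1)\le\delta^{-2}u_j(1)$ and the markers of the $S_j$ are below $m$.

\medskip\noindent\textbf{Step 2: gates with one input.}
Suppose $S$ represents a sequence $s$ with $\sigma=\sigma(s)<1$ and marker $m>1$, where $m\ne1/\delta$. Consider the gate $X=uS$, with $u(1)$ a fixed constant. Here $y\equiv1$, so
\begin{equation}\label{eq:single}
X(t)=\delta g_S(t)X(t-1)+\epsilon pX(t-2).
\end{equation}
Periodicity gives $\epsilon p\le1$. Pass to a subsequence along which $p\to p_*$. We have $X(0)\le u(1)S(T)/\delta\to0$. By Lemma~\ref{lem:forget}, (R1) holds for the sequence
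\begin{equation}\label{eq:limit}
x(0)=0,\quad x(1)=u(1)s(1),\quad x(t)=\delta g_s(t)x(t-1)+\epsilon p_*x(t-2).
\end{equation}
Next, $\delta\le g_u(t)\le\delta+S(t-2)/(\delta S(t))$, and the upper bound is $O(1)$ at $t=T-1$ and $t=T$. This gives (R2). It also shows that $u(T-1)^{1/T}$ and $u(T)^{1/T}$ tend to $q=\sigma(x)/\sigma$, which is the positive root of
\begin{equation}\label{eq:q}
q^2=\delta q+\epsilon p_*/\sigma^2.
\end{equation}
Hence $X(-1)^{1/T}\to qm$. At $t=1$, equation \eqref{eq:single} reads
\[
\epsilon p\,X(-1)/X(1)=1-\delta\,u(T)/u(1).
\]
If $p_*>0$, this forces $qm\le1$. If $p_*=0$, then $q=\delta$. In both cases $q<1$, so the right-hand side tends to $1$, and $p^{1/T}qm\to1$. Thus either $p_*=0$ and $\delta m\ge1$, or $p_*>0$ and $q=1/m>\delta$. So $m$ determines $p_*$, and no subsequence is needed:
\begin{itemize}
\item If $m>1/\delta$, then $p\to0$ and $X$ represents a multiple of $\delta^ts(t)$ with marker $\delta m$.
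\item If $m<1/\delta$, then $p_*$ is given by \eqref{eq:q} with $q=1/m$. The output represents \eqref{eq:limit} with marker $1$, and $X(-1)\to x(1)/(\epsilon p_*)$.
\end{itemize}

\noindent\textbf{Step 3: operation (F$_p$).}
Given the mixture $s$, let $q$ be the positive root of $q^2=\delta q+\epsilon p/(\delta^4\sigma(s)^2)$. The restriction on $p$ gives $\delta<q<1$. Use Step~1 with $m=1/(\delta q)$, followed by two gates with one input. The first of these represents a multiple of $\delta^{2t}s(t)$ with marker $1/q$. The second, suitably normalized, represents the required $x$ with marker $1$, and its product tends to $p<\eta$. This completes the induction.

\medskip\noindent\textbf{Step 4: the bias.}
Let $S$ represent the sequence $x$ in \eqref{eq:goal} as in Step~3, so that $S(-1)\to x(1)/(\epsilon p)$. Let $(y,u,p')$ be the link for $(D,S)$ with $u(1)=\delta$. Then
\[
1\ge u(T)\ge\epsilon p'y(T-2)/S(T)\qquad\text{and}\qquad y(T-2)\ge\epsilon\delta S(1)/K.
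\]
So $p'=O(KS(T))$, which is exponentially small since $\sigma(x)<\delta^2$.

Put $M=\max uS$, so that $y\le M$. By \eqref{eq:unroll} and \eqref{eq:size},
\[
0\le u(t)S(t)-\delta^tS(t)\le p'Me^{o(T)}\qquad(t\in I).
\]
Also $u(-1)S(-1)\le S(-1)/\delta$. The profile $S$ is uniformly bounded, because $\sigma(x)<1$ and $S(-1)$ converges. Hence $M$ is bounded. So the sum of $uS$ over even times tends to the left side of \eqref{eq:goal}, while the upper limit of its sum over odd times is at most half the right side. The bias therefore exceeds $2$ for large $T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:W}]
The constant is its own approximant.

\medskip\noindent\textbf{(W1).} Multiplication by $\delta^{\pm t}$ only changes the integer $k$. For a linear combination, choose a common $k$ and apply (M). The ratios of a sum lie between the ratios of its terms.

\medskip\noindent\textbf{(W2).} By (W1) we may assume $c=1$. Take approximants $s_\ell$ with $k$ so large that $p=\beta\delta^{2k+6}/\epsilon$ is less than $\min\{\eta,\delta^4\}$. The mixture $s_\ell+1/\ell$ has the same pointwise limit as $s_\ell$ around time $2\ell$. Its ratios lie between those of $s_\ell$ and $1$, and it has $\sigma=1$. So (F$_p$) applies to it. By Lemma~\ref{lem:forget}, the suitably scaled outputs are approximants of the positive solution, with $k+3$ in place of $k$.

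For the truncated solution, also add an amount $b$ at the odd time $2\ell-1$, and scale the output to equal $1$ there. For fixed $\ell$, as $b\to\infty$ the ratio of the output tends to $\infty$ at time $2\ell-1$ and to $0$ at time $2\ell$, while its earlier ratios do not change. Choose $b$ so that all other values up to time $2\ell$ are below $1/\ell$. The coefficients of the recurrence after time $2\ell$ do not depend on $b$. So the outputs converge to a multiple of $\delta^{(k+3)t}$ times the truncated solution, and Lemma~\ref{lem:forget} again bounds their ratios.

\medskip\noindent\textbf{(W3).} Let $x_\ell,k,B,t_0$ be as in Definition~\ref{def:W}. We may assume that $t_0\ge1$ and that $x$ is positive from $t_0$ on. For $2M>t_0$ put $z_M(t)=\sum_{|j|\le M}\mu^{2j}x(t-2j)$. Applying (M) to a suitable mixture of the sequences $x_{\ell+j}$, $|j|\le M$, gives approximants of $z_M$ with exponent $k+1$. Their ratios lie in $[\delta/B,\delta B]$ for $t\ge t_0+2M$.

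For $0\le t\le t_0+2M$, the quantity $\mu^{-t}z_M(t)$ is a partial sum of $\sum_i\mu^{-i}x(i)$ that includes $i=t_0$ or $i=t_0+1$. So it lies between positive constants independent of $M$. Hence, for each $M$ and all large $\ell$, the ratios of the approximants satisfy bounds independent of $M$ for all $t\ge1$. Letting $M\to\infty$ slowly enough with $\ell$ gives approximants of the full sum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
Let $\beta=\epsilon p$. By Lemma~\ref{lem:seesaw}, $\cW$ contains a seesaw whose height $R$ satisfies
\begin{equation}\label{eq:R}
\delta^5\beta^{3/2}R>\frac{2}{\delta(1-\delta^2)}+1.
\end{equation}
For sequences indexed by $\ell$, we measure time from $2\ell$. Taking $k$ large in Definition~\ref{def:W}, we get $d_\ell\in\cH$ that converge pointwise to a seesaw $d$ with ratios $\mu R^{(-1)^t}\le1/2$, and whose own ratios are at most $1/2$ for $t\ge t_0$.

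\medskip\noindent\textbf{Step 1: raising the growth rate.}
Let $z_\ell$ be an output of (F$_p$) for the mixture $d_\ell+1$. For large $\ell$, the ratios of this mixture lie in $[1/2,1]$ from some fixed time on. So there is $t_1>0$ such that
\[
g_{z_\ell}(t)\le\delta^3+2\beta/\delta^3<1\qquad(t\ge t_1).
\]
By Lemma~\ref{lem:forget}, $g_{z_\ell}$ converges pointwise to the positive solution of $g(t)=\delta^3g_{d+1}(t)+\beta/g(t-1)$ on $\Z$. As $t\to-\infty$ we have $g_{d+1}(t)/g_d(t)\to1$. So $g(t)R^{-(-1)^t}$ tends to the positive root of $\omega=\delta^3\mu+\beta/\omega$, which lies in $(\sqrt\beta,1)$.

Enlarge $t_1$ accordingly. Then for every even $a<-t_1-2$ we can fix $\ell$ so large that $2\ell+a>2$ and
\[
\sqrt\beta<g_{z_\ell}(t)R^{-(-1)^t}<1\quad(a\le t\le-t_1),\qquad g_{z_\ell}(t)\le C\quad(|t|\le t_1),
\]
where $C$ and $t_1$ do not depend on $a$.

\medskip\noindent\textbf{Step 2: cutting off the past.}
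Add an amount $b$ to $z_\ell$ at the odd time $a-1$, and apply (F$_p$) again. This is allowed because $\sigma(z_\ell)>\delta^3$ and $p<\delta^{10}$. Scale the output so that $x(a-1)=1$. As in the proof of (W2), taking $b$ large makes all its other values up to time $a$ as small as we like. The recurrence gives
\[
x(a+1)\ge\beta,\qquad x(a+2)\ge\delta^3\beta^{3/2}R.
\]

Let $w=x$ at odd times and $w=x/R$ at even times. For $a<t\le-t_1$ we have $w(t)\le\delta^3w(t-1)+\beta w(t-2)$, and $\delta^3+\beta<1$. So on this range $w$ is at most $1$ and decays geometrically. The next $2t_1$ steps multiply $\max\{x(t),x(t-1)\}$ by at most $(C+1)^{2t_1}$, and afterwards this maximum does not increase. If $a$ is sufficiently negative, it follows that $x(t)\le1$ at all odd $t\ge a-1$.

Return to the original time scale and divide \eqref{eq:goal} by $\delta^{2\ell+a}$. The left side is at least $\delta^5\beta^{3/2}R$. For large $b$, the right side is at most $2/(\delta(1-\delta^2))+1$. So \eqref{eq:goal} follows from \eqref{eq:R}.
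\end{proof}

\end{document}
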